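\documentclass[10pt, a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{rem}{Remark}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Mom}{\mathcal{M}_n^{(m)}}
\newcommand{\Pris}{\Phi_{k,n}^{(m)}}

\begin{document}

\title{The distribution of the sharp bounds for the reliability measure of a discrete distribution with uniformly random moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the first $m$ moments of a r.v.\ $S$ on $\{0,\ldots,n\}$ be drawn uniformly from their admissible set. For all $1\leq m<n$ we find the exact distribution of each of the two sharp bounds for $P(S\geq k)$. We prove that the average gap between them is largest at the majority threshold, and we find its limit profile as $n$ grows. The results follow from a volume formula which covers the polytopes of [Di Cecco, arXiv:1201.6387].
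\end{abstract}

\section{Introduction}

Let $S$ be a r.v.\ with values in $\{0,\ldots,n\}$, moments $\mu_i=E[S^i]$ and reliability measure $R_k=P(S\geq k)$. Fix $1\leq m<n$. If only $\mu=(\mu_1,\ldots,\mu_m)$ is known, $R_k$ can be any number in an interval $[L_k(\mu),U_k(\mu)]$. We ask where this interval typically lies, how long it is on average, and for which $k$ that average is largest. Throughout, $\mu$ is uniformly distributed on the set $\Mom$ of admissible moment vectors.

When $S$ counts the successes in $n$ exchangeable trials, one may prefer the factorial moments, or the probabilities $w_i$ that $i$ given trials all succeed. These are invertible linear functions of $\mu$, so they lead to the same uniform distribution. Bahadur's correlations are not linear in $\mu$, and we do not average over them.

The bounds for a given $\mu$ are well studied. They were computed in \cite{ZK} for $m=1$, in \cite{DC11} for $m=2$ and in \cite{DC12} for $m=3$, and they are treated by linear programming in \cite{Prekopa}. The paper \cite{DC12} reads them off the boundary of the polytope $\Pris$ of admissible values of $(\mu,R_k)$, and ends by plotting how the region between them shrinks as parameters are added. Our question is how to measure that shrinkage.

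Uniformly random moments have been studied for distributions on $[0,1]$ since \cite{CKS}. The law of their principal representations is found in \cite{GR}, and \cite{DTV} treats the case in which some moments are held fixed. The volume of a moment space is classical (see \cite{KS}, and \cite{DR,ALM} for polygonal curves). We know of no earlier result on the laws of $L_k$ and $U_k$, or on the volume of $\Pris$ for general $m$.

Our main result says that $m$ random moments can be exchanged for $m$ random values of the reliability measure. The exchange is exact for every class of distributions defined by bounds on reliabilities, point probabilities and hazard rates. The thresholds at which the reliability is observed form a random set $K$, chosen with probability proportional to its Vandermonde determinant. One consequence is
\[
\EE[U_k-L_k]=\frac{\PP(k\notin K)}{m+1}.
\]
We show that this sequence is symmetric and unimodal in $k$. So, among $k$--out--of--$n$ systems, or among the voting rules of a jury, none is less determined by the moments, on average, than simple majority. Finally, if $m/n\to\alpha$ and $k/n\to t\in(0,1)$, the average gap has exact order $1/m$ if and only if $\alpha^2+(2t-1)^2<1$.

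Section \ref{sec:geometry} states the volume formula and Section \ref{sec:result} applies it. The longer proofs are in the appendices.

\section{Some Geometry}\label{sec:geometry}

We identify a distribution on $\{0,\ldots,n\}$ with the point $R=(R_1,\ldots,R_n)$ of the simplex
\[
\Sigma=\{1\geq R_1\geq\cdots\geq R_n\geq 0\}.
\]
Summation by parts gives $\mu=AR$, where $A$ is the $m\times n$ matrix with entries $A_{ik}=k^i-(k-1)^i$. Thus $\Mom=A\Sigma$, and $\Pris$ is the image of $\Sigma$ under $R\mapsto(AR,R_k)$.

\begin{rem}
In \cite{DC12} the moments are those of $S/n$. That convention divides all our volumes of moment sets by $n^{m(m+1)/2}$ and changes none of our probabilities.
\end{rem}

For $J\subseteq\{1,\ldots,n\}$, let $A_J$ consist of the columns of $A$ indexed by $J$, and let $C_J$ be the projection of a set $C\subseteq\RR^n$ on the coordinates in $J$. Sums over $J$ will run over the sets of size $m$. The $i$--th row of $A$ is a polynomial in $k$ with leading term $ik^{i-1}$, so
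\[
\det A_J=m!\,\Delta(J)>0,\qquad \Delta(J)=\prod_{i,j\in J,\ i<j}(j-i).
\]

Call a polytope $C\subset\RR^n$ \emph{local} if it is defined by finitely many inequalities, each of the form
\[
ax_k-bx_{k+1}\leq c\qquad\text{or}\qquad ax_k-bx_{k+1}\geq c,
\qquad\text{with } a,b\geq0,\ 1\leq k<n .
\]
The simplex $\Sigma$ is local. It remains so if we add any upper and lower bounds on the $R_k$ and on the probabilities $P(S=k)$, or bounds $\theta_kR_k\leq P(S=k)\leq\theta_k'R_k$ on the hazard rates, with $\theta_k,\theta_k'\in[0,1]$. The next theorem, proved in Appendix A, is a Cauchy--Binet formula for such polytopes.

\begin{thm}\label{thm:CB}
Let $C\subset\RR^n$ be a local polytope, and let $A$ be any $m\times n$ matrix whose minors of order $m$ are positive. Then
\[
\vol_m(AC)=\sum_J\det A_J\;\vol_m(C_J).
\]
\end{thm}

Two cases are known. For a box, this is the volume formula for zonotopes \cite{Shephard}. For $C=\Sigma$, every $C_J$ has volume $1/m!$, and we recover the formula for cyclic polytopes \cite{DR,ALM}. With the moment matrix $A$ it reads
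\begin{equation}\label{eq:Z}
Z:=\vol_m\Mom=\sum_J\Delta(J)=\prod_{j=1}^{m-1}j!\prod_{1\leq i\leq j\leq m}\frac{n-m+i+j-1}{i+j-1}.
\end{equation}
The last equality is the enumeration of symmetric plane partitions in a box \cite[Section I.5]{Macdonald}, and our proofs do not use it.

\section{The main result}\label{sec:result}

\subsection{The distribution of the bounds}

Let $K=\{K_1<\cdots<K_m\}$ be a random subset of $\{1,\ldots,n\}$ with
\[
\PP(K=J)=\Delta(J)/Z .
\]
Independently of $K$, let $\xi_1>\cdots>\xi_m$ be $m$ independent uniform r.v.s on $[0,1]$, sorted in decreasing order. So $\xi_j$ has the $\mathrm{Beta}(m+1-j,j)$ law. Put $\xi_0=1$, $\xi_{m+1}=0$ and $N_k=\#\{j:K_j\leq k\}$. The symbols $\PP$ and $\EE$ refer to $\mu$, $K$ and $\xi$, while $P$ refers to $S$.

\begin{thm}\label{thm:main}
For every local polytope $C\subseteq\Sigma$,
\[
\PP\big(\text{some $R\in C$ has moments $\mu$}\big)=
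\PP\big(\text{some $R\in C$ has $R_{K_1}=\xi_1,\ldots,R_{K_m}=\xi_m$}\big).
\]
In particular, for $1\leq k\leq n$ we have the identities in distribution
\begin{equation}\label{eq:laws}
U_k(\mu)\overset{d}{=}\xi_{N_k},\qquad\qquad L_k(\mu)\overset{d}{=}\xi_{N_{k-1}+1},
\end{equation}
and
\begin{equation}\label{eq:gap}
\EE[U_k-L_k]=\frac{\vol_{m+1}\Pris}{\vol_m\Mom}=\frac{\PP(k\notin K)}{m+1}.
\end{equation}
\end{thm}

\begin{proof}
By Theorem \ref{thm:CB}, the first probability is
\[
\frac{\vol_m(AC)}{Z}=\sum_J\frac{\Delta(J)}{Z}\;m!\,\vol_m(C_J),
\]
and $m!\vol_m(C_J)$ is the probability that $(\xi_1,\ldots,\xi_m)\in C_J$.

Among the $R\in\Sigma$ with $R_{K_j}=\xi_j$ for all $j$, the coordinate $R_k$ takes exactly the values in $[\xi_{N_{k-1}+1},\xi_{N_k}]$. So the choices $C=\Sigma\cap\{R_k\geq t\}$ and $C=\Sigma\cap\{R_k\leq t\}$ give \eqref{eq:laws}. The first equality in \eqref{eq:gap} is Fubini's theorem. The second follows from $\EE\xi_j=1-j/(m+1)$, because $N_{k-1}+1-N_k$ is the indicator of $k\notin K$.
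\end{proof}

Each bound is therefore a finite mixture of Beta laws, with a possible atom at $0$ or $1$. Note that \eqref{eq:laws} describes the two marginal laws, and not the law of the pair.

Other choices of $C$ give other exact laws. For instance, fix a model $R^0\in\Sigma$. Its Kolmogorov distance from the set of distributions with moments $\mu$ satisfies
\[
\min_{R\in\Sigma,\ AR=\mu}\ \max_k|R_k-R^0_k|\ \overset{d}{=}\ \max_j|\xi_j-R^0_{K_j}| .
\]
To see this, take $C=\{R\in\Sigma:\max_k|R_k-R_k^0|\leq t\}$. For a member of $C$ to pass through the points $(K_j,\xi_j)$, it is necessary that $|\xi_j-R^0_{K_j}|\leq t$ for all $j$. It is also sufficient: let $R_k$ be the point of $[\xi_{N_{k-1}+1},\xi_{N_k}]$ nearest to $R^0_k$.

\begin{rem}
Theorem \ref{thm:main} can fail for a constraint on the sum of two adjacent point probabilities. Let $n=3$, $m=2$, and let $C$ be defined by $P(1\leq S\leq2)=1/2$. On $C$ we have $3\mu_1-\mu_2=1$, so the first probability in the theorem is $0$. The second is positive, as its event occurs when $K=\{1,2\}$ and $\xi_2\geq1/2$.
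\end{rem}

Formula \eqref{eq:gap} extends to several thresholds at once.

\begin{thm}\label{thm:joint}
Let $I\subseteq\{1,\ldots,n\}$ have $s$ elements. The set of admissible values of $(\mu,(R_k)_{k\in I})$ has $(m+s)$--dimensional volume
\[
\frac{m!}{(m+s)!}\;Z\;\PP(K\cap I=\emptyset).
\]
\end{thm}

\begin{proof}
Its section at $(R_k)_{k\in I}=t$ is $AC(t)$, where $C(t)$ is the corresponding section of $\Sigma$, which is local. If $J$ meets $I$, then $C(t)_J$ has volume $0$. Otherwise the sets $C(t)_J$ are the sections of the simplex $\Sigma_{I\cup J}$, so their volumes integrate to $1/(m+s)!$. Now integrate Theorem \ref{thm:CB} over $t$.
\end{proof}

\subsection{The average gap}

By \eqref{eq:gap}, it remains to study
\[
h_k=\PP(k\notin K)=(m+1)\,\EE[U_k-L_k].
\]
Let $X=\{k-\frac{n+1}{2}:1\leq k\leq n\}$. Let $\phi_0,\ldots,\phi_{n-1}$ be the discrete Chebyshev polynomials, that is, the orthonormal polynomials for $\langle f,g\rangle=\sum_{x\in X}f(x)g(x)$, with positive leading coefficients. Define
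\[
c_j=\sqrt{\frac{n^2-j^2}{4j^2-1}}\quad(1\leq j<n),\qquad
\psi=\sum_{i=1}^{\lfloor m/2\rfloor}
\frac{c_m\,c_{m-2}\cdots c_{m-2i+2}}{c_{m-1}\,c_{m-3}\cdots c_{m-2i+1}}\;\phi_{m-2i}.
\]
The next two theorems are proved in Appendices B and C.

\begin{thm}\label{thm:majority}
With $x=k-\frac{n+1}{2}$,
\begin{equation}\label{eq:h}
h_k=1-\sum_{j=0}^{m-1}\phi_j(x)^2+\phi_m(x)\psi(x).
\end{equation}
Moreover $h_k=h_{n+1-k}$ and
\[
h_1\leq h_2\leq\cdots\leq h_{\lceil n/2\rceil}.
\]
\end{thm}

\begin{thm}\label{thm:circle}
Let $n\to\infty$ with $1\leq m<n$, $m/n\to\alpha\in[0,1]$ and $k/n\to t\in(0,1)$. Then
\[
(m+1)\,\EE[U_k-L_k]\longrightarrow g(t)=
\begin{cases}
\dfrac{2}{\pi}\arccos\dfrac{\alpha}{2\sqrt{t(1-t)}} & \text{if }\alpha^2+(2t-1)^2<1;\\[2ex]
0&\text{otherwise.}
\end{cases}
\]
\end{thm}

The set $K$ has appeared in another setting. Its complement is distributed as the set of endpoints of nonintersecting walks, whose correlation functions were computed by Nagao and Forrester \cite{NF}. Formula \eqref{eq:h} is a counterpart of their one--point formula, in the form that we need to prove monotonicity. The profile $1-g$ is familiar from the zeros of discrete Chebyshev polynomials \cite{Rakhmanov} and from limit shapes of tilings \cite{Panova}. Those results describe averages over many values of $k$; it is the monotonicity that lets us pass to a single $k$.

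As an example, take $R_{4,7}$, the case plotted in \cite{DC12}. For $m=1,2,3$ the average gap is $3/7$, $11/42$ and $1/6$. For $m=3$ we have $Z=588$, and the polytopes $\Phi^{(3)}_{k,7}$, $k=1,\ldots,7$, have volumes
\[
56,\quad 91,\quad 98,\quad 98,\quad 98,\quad 91,\quad 56 .
\]
So ties do occur in Theorem \ref{thm:majority}. By \eqref{eq:laws}, $U_4$ is a mixture of the laws $\mathrm{Beta}(1,3)$, $\mathrm{Beta}(3,1)$, $\mathrm{Beta}(2,2)$ and the point mass at $1$, with weights proportional to $16$, $208$, $362$ and $2$. These four numbers are the volumes of blocks \textbf{1}--\textbf{4} of the upper subdivision in \cite{DC12}.

\section*{Appendix A: Proof of Theorem \ref{thm:CB}}

Both sides vanish if $\dim C<m$, so let $\dim C\geq m$. For $d\in[0,\infty)^n$, put $A(d)=A\operatorname{diag}(d)$ and $f(d)=\vol_m(A(d)C)$. The function $f$ is continuous. We will show that on $(0,\infty)^n$ it is a linear combination of the monomials $d^J=\prod_{j\in J}d_j$ with $|J|=m$. This is enough. Indeed, evaluating $f$ at the indicator vector of $J$ then shows that the coefficient of $d^J$ is $\det A_J\vol_m(C_J)$, and the theorem is the case $d=(1,\ldots,1)$.

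\medskip\noindent\textbf{1) Faces.} Let $F$ be an $m$--dimensional face of $C$. The linear space parallel to $F$ is defined by equations $ax_k=bx_{k+1}$ with $a,b\geq0$. A nontrivial equation of this kind either sets a coordinate to zero or makes $x_{k+1}$ a positive multiple of $x_k$. So the space has a basis of nonnegative vectors supported on disjoint intervals of indices. Order them from left to right as the columns of an $n\times m$ matrix $W_F$. Its minors of order $m$ are nonnegative and not all zero.

By the ordinary Cauchy--Binet formula, $\det(A(d)W_F)$ is a linear combination of the $d^J$, and it is positive on $(0,\infty)^n$. The volume $\vol_m(A(d)F)$ is therefore a constant multiple of this determinant.

\medskip\noindent\textbf{2) Choice of faces.} We use the coherent subdivisions of \cite{BS}. For a face $F$, let $\mathcal N_F$ be the cone of vectors $z$ such that every point of $F$ maximizes $z\cdot x$ on $C$. It spans the orthogonal complement of the space parallel to $F$. Its relative boundary is the union of the $\mathcal N_G$ over the faces $G\supset F$ with $\dim G=\dim F+1$.

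Let $V(d)$ be the row space of $A(d)$, and fix $d^0\in(0,\infty)^n$. For each face $G$ of dimension $m+1$, the space $V(d^0)+\operatorname{span}\mathcal N_G$ has dimension at most $n-1$. Choose $q\in\RR^n$ outside all these spaces.

If $\dim F=m$, the matrix $A(d)W_F$ is invertible. So $q+V(d)$ meets $\operatorname{span}\mathcal N_F$ in a single point $z_F(d)$, which depends continuously on $d$. By the choice of $q$, the point $z_F(d^0)$ is not on the relative boundary of $\mathcal N_F$. Hence there is a neighbourhood of $d^0$ in which each $z_F(d)$ stays in the relative interior of $\mathcal N_F$, or stays outside $\mathcal N_F$. Let $\mathcal F$ be the set of faces of the first kind, and let $d$ be in this neighbourhood.

No $z\in q+V(d)$ is maximized on a face of dimension greater than $m$. Such a face would contain faces $F\subset G$ of dimensions $m$ and $m+1$, and $z=z_F(d)$ would lie in $\mathcal N_G$.

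\medskip\noindent\textbf{3) The sets $A(d)F$, $F\in\mathcal F$, tile $A(d)C$.} Take $y\in A(d)C$, and let $x$ maximize $q\cdot x$ subject to $x\in C$ and $A(d)x=y$. By linear programming duality, $x$ maximizes some $z\in q+V(d)$ on the whole of $C$. The face on which $z$ is maximal has dimension at most $m$. Faces of smaller dimension have null images, so for almost every $y$ this face has dimension $m$, and then it belongs to $\mathcal F$.

Next, suppose $A(d)x=A(d)x'$ with $x\in F$, $x'\in F'$ and $F,F'\in\mathcal F$. Then
\[
0\leq z_F(d)\cdot(x-x')=q\cdot(x-x')=z_{F'}(d)\cdot(x-x')\leq0 .
\]
So $x'$ maximizes $z_F(d)$, that is, $x'\in F\cap F'$. If $F\neq F'$, this face has dimension less than $m$. Thus the overlaps are null.

We conclude that $f(d)=\sum_{F\in\mathcal F}\vol_m(A(d)F)$ near $d^0$, and by 1) this is a linear combination of the $d^J$. Polynomials that agree on an open set are equal, and $(0,\infty)^n$ is connected. Hence the combination does not depend on $d^0$. \qed

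\section*{Appendix B: Proof of Theorem \ref{thm:majority}}

The symmetry holds because $\Delta(J)$ is invariant under $j\mapsto n+1-j$. For the rest, define
\[
\delta f(u)=f(u+\tfrac12)-f(u-\tfrac12),\qquad
Mf(u)=\tfrac12\big[f(u+\tfrac12)+f(u-\tfrac12)\big],\qquad
\sigma(u)=\tfrac{n^2}{4}-u^2,
\]
and let $Y=\{-\frac n2+1,\ldots,\frac n2-1\}$ be the set of midpoints of consecutive points of $X$. Since $\sigma(\pm n/2)=0$, for polynomials $f,p$ we have
\begin{equation}\label{eq:parts}
\sum_{Y}\sigma f\,Mp=\langle M(\sigma f),p\rangle,\qquad
\sum_{Y}\sigma f\,\delta p=-\langle\delta(\sigma f),p\rangle .
\end{equation}
We use three standard facts about Hahn polynomials with both parameters zero \cite[Section 9.5]{KLS}. The polynomial $\phi_j$ has the parity of $j$; the ratio of the leading coefficient of $\phi_{j-1}$ to that of $\phi_j$ is $jc_j/2$; and
\begin{equation}\label{eq:diff}
\delta(\sigma\,\delta\phi_j)=-j(j+1)\,\phi_j .
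\end{equation}

\medskip\noindent\textbf{1) Formula \eqref{eq:h}.} On functions on $X$, consider the skew--symmetric operator
\[
\varepsilon f(x)=\sum_{x'\in X}\operatorname{sgn}(x-x')f(x').
\]
We have $\delta\varepsilon f=2Mf$ on $Y$. So $\varepsilon$ maps a polynomial with leading term $x^{j-1}$ to one with leading term $2x^j/j$. Together with skew--symmetry, this gives
\begin{equation}\label{eq:eps}
\varepsilon\phi_j=c_{j+1}\phi_{j+1}-c_j\phi_{j-1}\qquad(0\leq j<m),
\end{equation}
where the last term is absent for $j=0$.

For a weight $w$ on $X$, let $\Gamma(w)$ be the skew--symmetric matrix with entries $\Gamma_{ij}=\langle w\phi_i,\varepsilon(w\phi_j)\rangle$, $0\leq i,j<m$. If $m$ is odd, add a row and a column indexed by $-1$, with $\Gamma_{i,-1}=-\Gamma_{-1,i}=\langle w\phi_i,1\rangle$ and $\Gamma_{-1,-1}=0$. De Bruijn's identity \cite{deBruijn} states that
\[
\Big(\sum_{x_1<\cdots<x_m}\det[\phi_i(x_j)]\prod_{j}w(x_j)\Big)^2=\det\Gamma(w).
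\]
Here $\det[\phi_i(x_j)]$ is a constant multiple of the Vandermonde determinant. So $1-h_k$ is the derivative of $\frac12\log\det\Gamma(w)$ with respect to $w(x)$, at $w\equiv1$.

Let $a$ and $b$ be the vectors with $a_i=\phi_i(x)$ and $b_i=\varepsilon\phi_i(x)$. If $m$ is odd, set also $a_{-1}=0$, $b_{-1}=1$ and $c_0=\sqrt n$. The derivative of $\Gamma(w)$ is $ab^T-ba^T$. Writing $\Gamma=\Gamma(1)$, we get
\[
1-h_k=b^T\Gamma^{-1}a .
\]
By \eqref{eq:eps}, the only nonzero entries of $\Gamma$ are $\Gamma_{i,i-1}=-\Gamma_{i-1,i}=c_i$, and
\[
b^T=a^T\Gamma+c_m\phi_m(x)\,\mathbf e^T,
\]
where $\mathbf e$ is the unit vector of index $m-1$. Solve $\Gamma\gamma=c_m\mathbf e$. We find $\gamma_{m-2}=c_m/c_{m-1}$, then $c_i\gamma_{i-1}=c_{i+1}\gamma_{i+1}$, and $\gamma_j=0$ when $m-j$ is odd. Thus $a^T\gamma=\psi(x)$. As $\Gamma^{-1}$ is skew--symmetric,
\[
1-h_k=a^Ta-\phi_m(x)\psi(x),
\]
which is \eqref{eq:h}.

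\medskip\noindent\textbf{2) The increments.} We also have $b^T\gamma=a^T\Gamma\gamma=c_m\phi_{m-1}(x)$. So $\varepsilon\psi-c_m\phi_{m-1}$ is constant on $X$, and on $Y$
\begin{equation}\label{eq:psi}
2M\psi=c_m\,\delta\phi_{m-1}.
\end{equation}
By \eqref{eq:eps},
\[
\delta(\phi_j^2)=2M\phi_j\,\delta\phi_j=c_{j+1}\,\delta\phi_{j+1}\,\delta\phi_j-c_j\,\delta\phi_j\,\delta\phi_{j-1}.
\]
The sum over $j<m$ telescopes to $c_m\delta\phi_m\,\delta\phi_{m-1}=2\,\delta\phi_m\,M\psi$. Subtract $\delta(\phi_m\psi)=\delta\phi_m\,M\psi+M\phi_m\,\delta\psi$ and evaluate at $x+\frac12$. For $k<n$ this gives
\begin{equation}\label{eq:cas}
h_k-h_{k+1}=\psi(x)\,\phi_m(x+1)-\phi_m(x)\,\psi(x+1).
\end{equation}
By symmetry, it suffices to show that \eqref{eq:cas} is nonnegative for $x\geq0$. If $m=1$, then $\psi=0$ and we are done.

\medskip\noindent\textbf{3) Their sign.} Write $m=2r+2+e$ with $r\geq0$ and $e\in\{0,1\}$. On polynomials with the parity of $m$, define
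\[
\ell_j(p)=\sum_{u\in Y}\sigma(u)\,u^{2j+e}\,Mp(u),\qquad 0\leq j<r .
\]
The polynomial $\sigma(u)u^{2j+e}$ has degree at most $m-2$. So \eqref{eq:parts} and \eqref{eq:psi} give $\ell_j(\phi_m)=\ell_j(\psi)=0$.

Let $X_+$ and $Y_+$ be the sets of nonnegative points of $X$ and $Y$. Pairing $u$ with $-u$, and taking $0^0=1$, we get
\[
\ell_j(p)=\sum_{z\in X_+}G_{jz}\,p(z),\qquad G_{jz}=\sum_{u\in Y_+}u^{2j}B_{uz},
\]
where $B_{uz}=\sigma(u)u^e$ if $|u-z|=\frac12$ and $B_{uz}=0$ otherwise. The matrix $B$ is bidiagonal and nonnegative, so all its minors are nonnegative. The minors of order $r$ of $(u^{2j})$ are positive Vandermonde determinants. Hence $\det G_Q\geq0$ for each $Q\subseteq X_+$ of size $r$.

Let $D(t_1,\ldots,t_s)$ be the determinant of order $r+s$ whose columns correspond to the monomials $z^e,z^{e+2},\ldots$, and whose rows apply to them $\ell_0,\ldots,\ell_{r-1}$ and then the evaluations at $t_1,\ldots,t_s$. Expanding the first $r$ rows by multilinearity gives
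\begin{equation}\label{eq:D}
D(t_1,\ldots,t_s)=\prod_i t_i^e\prod_{i<j}(t_j^2-t_i^2)\;\sum_Q\omega(Q)\prod_i\prod_{z\in Q}(t_i^2-z^2),
\end{equation}
where
\[
\omega(Q)=\det G_Q\prod_{z\in Q}z^e\prod_{z,z'\in Q,\ z<z'}(z'^2-z^2)\geq0 .
\]
Let $D_0$ be the determinant for $s=0$, with $D_0=1$ if $r=0$. The operator $M$ changes a monomial only by lower terms of the same parity. So $D_0$ is the Gram determinant of the monomials $u^{2j+e}$, $j<r$, for the weight $\sigma$ on $Y$, and $D_0>0$.

The polynomials $\psi$ and $\phi_m$ have degrees $2r+e$ and $2r+2+e$, and positive leading coefficients. Let $\hat\psi$ and $\hat\phi$ be their monic multiples. Column operations replace the monomials of these degrees by $\hat\psi$ and $\hat\phi$, on which every $\ell_j$ vanishes. Therefore
\[
D(x)=D_0\,\hat\psi(x),\qquad
D(x,x+1)=D_0\big[\hat\psi(x)\hat\phi(x+1)-\hat\phi(x)\hat\psi(x+1)\big].
\]
Let $x\in X_+$. No point of $X_+$ lies strictly between $x$ and $x+1$, so $(x^2-z^2)((x+1)^2-z^2)\geq0$ for all $z\in X_+$. By \eqref{eq:D}, $D(x,x+1)\geq0$, and hence \eqref{eq:cas} is nonnegative. \qed

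\section*{Appendix C: Proof of Theorem \ref{thm:circle}}

Keep $x=k-\frac{n+1}2$, and put $\rho_k=\sum_{j<m}\phi_j(x)^2\in[0,1]$.

\medskip\noindent\textbf{1) The limit of $\rho_k$.} We use the spectral method of \cite{BO}. By \eqref{eq:diff}, the map $f\mapsto-n^{-2}\delta(\sigma\,\delta f)$ is given on $X$ by a symmetric tridiagonal matrix $H$, with eigenvectors $\phi_j$ and eigenvalues $j(j+1)/n^2\in[0,1]$. Let $\nu$ be the probability measure with mass $\phi_j(x)^2$ at the $j$--th eigenvalue. Its $p$--th moment is $(H^p)_{xx}$.

Within any fixed distance of $x$, the diagonal entries of $H$ tend to $2t(1-t)$ and the adjacent entries tend to $-t(1-t)$. So
\[
(H^p)_{xx}\longrightarrow\frac1\pi\int_0^\pi\Big(4t(1-t)\sin^2\frac\theta2\Big)^p\,d\theta .
\]
Thus $\nu$ converges weakly to the law of $4t(1-t)\sin^2(\theta/2)$ with $\theta$ uniform on $[0,\pi]$. That law has no atoms, and $\rho_k=\nu([0,m(m-1)/n^2])$. It follows that
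\begin{equation}\label{eq:rho}
\rho_k\longrightarrow\frac2\pi\arcsin\min\Big\{1,\frac{\alpha}{2\sqrt{t(1-t)}}\Big\}=1-g(t).
\end{equation}

\medskip\noindent\textbf{2) From averages to single values.} The $c_j$ decrease for $j\geq 1$, so the coefficients in the definition of $\psi$ are at most $1$. By the Cauchy--Schwarz inequality, $\sum_X|\phi_m\psi|\leq\sqrt m=o(n)$. Now fix an interval in $(0,1)$. By \eqref{eq:h}, \eqref{eq:rho} and bounded convergence, the average of $h_i$ over the $i$ with $i/n$ in that interval tends to the average of $g$ there.

By symmetry we may assume $k\leq(n+1)/2$, so that $t\leq1/2$. The function $g$ is continuous and the $h_i$ are monotone up to the centre. Comparing $h_k$ with averages over short intervals to the left of $t$ gives $\liminf h_k\geq g(t)$. If $t<1/2$, intervals to the right of $t$ give $\limsup h_k\leq g(t)$.

\medskip\noindent\textbf{3) The centre.} For $t=1/2$ we must exclude a narrow peak. Let $x_0$ be the least point of $X_+$ and $k_0=x_0+\frac{n+1}{2}$. We claim that $\phi_m(x_0)\psi(x_0)\leq0$. This is trivial for $m=1$. For $m\geq2$, formula \eqref{eq:D} with $s=1$ gives $(-1)^r\psi(x_0)\geq0$.

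Repeat that computation with the $r+1$ functionals $p\mapsto\langle z^{2j+e},p\rangle$, $0\leq j\leq r$, in place of the $\ell_j$. They vanish on $\phi_m$, the matrix $B$ becomes diagonal and nonnegative, and $D_0$ is again a positive Gram determinant. We get $(-1)^{r+1}\phi_m(x_0)\geq0$, which proves the claim.

By Theorem \ref{thm:majority}, $h_k\leq h_{k_0}\leq1-\rho_{k_0}$, and the right side tends to $g(1/2)$ by \eqref{eq:rho}. \qed

\end{document}
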